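# The Max-Trace Rule Selects the Wrong Mean: Sharp Limits for Tuning Community Detection SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-trace rule (MATR) of Fan, Yue, Sarkar and Wang tunes the Lagrange multiplier of a semidefinite program (SDP) for community detection, and is weakly consistent. We determine how far this guarantee can be improved. Consider a planted partition with logarithmic degrees, edge probabilities $p>q$, and a unique smallest community. The centered SDP reaches the information-theoretic threshold when its multiplier is the *logarithmic* mean of $p$ and $q$. We show that MATR, below its own exact recovery threshold, converges to the *geometric* mean when the similarity matrix is the adjacency matrix, and to the *arithmetic* mean when it is the squared adjacency matrix. This gives the exact error exponent and the sharp threshold of the tuned estimator. The loss can be arbitrarily large: MATR may misclassify $n^{1-\epsilon}$ nodes while one of its candidates is exactly right. No polynomial similarity matrix removes the loss.

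## 1 Introduction

SDP relaxations for community detection often contain a penalty whose multiplier $\lambda$ must be supplied by the user. Good values of $\lambda$ depend on the unknown edge probabilities. Fan et al. (2019) proposed a simple rule, MATR. It runs the algorithm at each candidate value and keeps the clustering whose normalized clustering matrix $\hat X$ maximizes $\langle \hat S,\hat X\rangle$, where $\hat S$ is a similarity matrix. For networks they use two similarity matrices, the adjacency matrix $A$ and $A^2-\mathrm{diag}(A^2)$.

Their Corollary 2 proves weak consistency of the tuned SDP. Their Remark 3 points out that the SDP with a well chosen multiplier is strongly consistent, and attributes the difference partly to the generality of the theorem and to the estimation of $\lambda$. This leaves open whether a finer analysis would close the gap, and which multiplier MATR actually selects.

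We show that the gap is real and is caused by the criterion. Over a whole interval of multipliers, the typical mistake of the SDP *increases* the trace. MATR therefore moves to the end of that interval at which mistakes are most numerous. Our contributions are as follows.

1. We identify the **selected hyperparameter** for the centered SDP, with any fixed number of communities:

   (a) it converges to the geometric mean for $A$, and to the arithmetic mean for $A^2-\mathrm{diag}(A^2)$, while the optimal value lies strictly between them;

   (b) the error exponent loses an unbounded factor in the first case, and a factor of at most 8 in the second.

2. We show that the **loss persists**:

   (a) for every polynomial similarity matrix, outside a countable set of ratios $p/q$;

   (b) in an explicit example, for the very relaxation and rounding used by Fan et al.

### 1.1 Related Work

**Thresholds and the choice of multiplier:** Abbe and Sandon (2015a) showed that exact recovery is governed by the Chernoff–Hellinger divergence. SDPs attain this threshold for two unequal communities (Hajek et al., 2016) and for any fixed number of them (Perry and Wein, 2017). The penalized programs in these papers use the logarithmic mean, which also appears as the resolution parameter of modularity in Newman (2016). Not knowing the parameters is not itself an obstacle: Abbe and Sandon (2015b) reach the threshold without them, and Hajek et al. give a data-driven multiplier for two communities. These works do not study selection by a trace criterion.

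**SDPs below the exact recovery threshold:** Fei and Chen (2017, 2019) proved exponential error bounds, with the optimal exponent for two balanced communities, and related the SDP to majority voting. Guo et al. (2026) study error exponents for logarithmically many balanced communities. To compare two candidates by their traces, we need more than a bound on the number of errors. We need to know which nodes are wrong, for unequal communities and all multipliers at once. Our proof of this starts from a global bound in the manner of Fei and Chen (2017). It then uses the leave-one-out idea familiar from Abbe et al. (2020).

Section 2 gives the setup. Section 3 finds the multiplier selected by MATR. Section 4 treats other similarity matrices and the original relaxation, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Preliminaries and Notations

### 2.1 Notations

The $n$ nodes form a fixed, known number $r\ge2$ of communities $C_1,\dots,C_r$. Their sizes are $m_k=\pi_kn+O(1)$, where
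$$0<\pi_1<\pi_2\le\dots\le\pi_r$$
are fixed, and $\Pi=\mathrm{diag}(\pi)$. Node $i$ has label $z_i$. The true membership matrix is $Z_0$, and $X_0=Z_0(Z_0^TZ_0)^{-1}Z_0^T$ is its normalized clustering matrix. We write $E_n$ for the all ones matrix, $e_k$ for a standard basis vector, and $e(i,C)$ for the number of edges from $i$ to $C$. Errors are counted after the best permutation of labels. "With high probability" (w.h.p.) means with probability $1-o(1)$. Finally,
$$D(x\|y)=x\log(x/y)-x+y .$$

### 2.2 Problem setup and motivation

**Stochastic blockmodel:** Let $\rho=\log n/n$. Distinct nodes $i,j$ are joined independently with probability $\rho B_{z_iz_j}$, where $B$ is fixed, symmetric and entrywise positive. This is the sparsest regime covered by Fan et al., and the one in which exact recovery has its threshold. In the *planted partition*, $B_{kk}=a$ and $B_{kl}=b<a$ for $k\ne l$. The three means are
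$$G=\sqrt{ab}\quad<\quad L=\frac{a-b}{\log(a/b)}\quad<\quad M=\frac{a+b}2 .$$

**Relaxations:** Write $\lambda=t\rho$ and consider
$$\max\ \langle A-\lambda E_n,X\rangle\quad\text{s.t.}\quad X\succeq \nu E_n,\quad X\ge0,\quad X_{ii}=1\ \text{ for all } i .$$
The choice $\nu=0$ is SDP-1 of Fan et al. The choice $\nu=1/r$ is the *centered SDP*. It becomes Program 5 of Perry and Wein under $X\mapsto(rX-E_n)/(r-1)$. The guarantee of Fan et al. covers both, as their Remark 3 explains.

**Rounding:** As in Fan et al., we apply $k$-means to the rows of the top $r$ eigenvectors of an optimizer $\tilde X$. We allow any optimizer, and any constant-factor $k$-means solution that assigns each point to a nearest center. The result has normalized clustering matrix $\hat X_t$ and misclassifies $N(t)$ nodes.

**Trace criterion:** MATR returns a candidate $\hat t$ maximizing $\langle\hat S,\hat X_t\rangle$. Let $K$ be a compact interval inside $(\max_{k\ne l}B_{kl},\ \min_kB_{kk})$. In the planted partition we take $K\supset[G,M]$. A *fine grid* is a finite subset of $K$ that comes within $o(1)$ of every point of $K$.

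**Profiles:** The profile $x_i\in[0,\infty)^r$ of node $i$ has entries $x_{ik}=e(i,C_k)/(m_k\rho)$. For a profile $x$, define scores and rates by
$$s_k(x,t)=\pi_k(x_k-t),\qquad R_k(x)=\sum_l\pi_lD(x_l\|B_{kl}).$$

## 3 Hyperparameter tuning with $A$ and $A^2$

We first describe the SDP at each multiplier, and then determine which multiplier wins.

### 3.1 The SDP at a given multiplier

**Theorem 1.** *Fix $\epsilon>0$. W.h.p. the following holds for all $t\in K$ and all nodes $i$, after a permutation of the output labels that may depend on $t$.*

*(a) Consider the centered SDP. Let $H\subset[r]$ have one or two elements. If $s_k(x_i,t)\le\max_ls_l(x_i,t)-\epsilon$ for all $k\notin H$, then $i$ receives a label in $H$.*

*(b) Consider SDP-1 with $r=2$. If $x_{i1}\le t-\epsilon$, then $i$ receives label 2. If $x_{i1}\ge t+\epsilon$ and $x_{i2}\le t-\epsilon$, then $i$ receives label 1.*

Thus, except near ties, the centered SDP gives every node its highest scoring label, even when that label is wrong.

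For the rest of this section we consider the centered SDP in the planted partition. Define
$$I_{kl}(t)=\min\{R_k(x):s_l(x,t)\ge s_k(x,t)\},\qquad I(t)=\min_{k\ne l}I_{kl}(t).$$

**Theorem 2.** *The function $I$ is positive and continuous, strictly increasing on $(b,L]$, and strictly decreasing on $[L,a)$. For every $\epsilon>0$, w.h.p.*
$$\lfloor n^{1-I(t)-\epsilon}\rfloor\le N(t)\le n^{1-I(t)+\epsilon}\qquad\text{for all }t\in K .$$

The maximum $I(L)$ is the smallest Chernoff–Hellinger divergence between two communities. So $I(L)=1$ is the information-theoretic threshold for exact recovery.

### 3.2 The multiplier selected by MATR

**Theorem 3.** *Run MATR on a fine grid. Put $\mu=G$ if $\hat S=A$, and $\mu=M$ if $\hat S=A^2-\mathrm{diag}(A^2)$.*

*(i) If $I(\mu)>1$, MATR recovers the communities exactly w.h.p.*

*(ii) If $I(\mu)<1$, then $\hat t\to\mu$ in probability, and MATR misclassifies $n^{1-I(\mu)+o_P(1)}$ nodes.*

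*The lower bound on the number of errors in (ii) remains true if arbitrary further clusterings into $r$ groups are added as candidates.*

Here is the idea for $\hat S=A$. For $t<L$, most errors move a node from a smaller community $k$ to a larger community $l$. Their profiles concentrate at the solution of
$$x_kx_l=ab,\qquad \pi_k(x_k-t)=\pi_l(x_l-t).$$
Each such error changes the trace by about $2\rho(x_l-x_k)$, which is positive exactly when $t>G$. The number of errors grows polynomially as $t$ decreases, so the trace peaks next to $G$. For $t>L$, most errors go in the opposite direction and lower the trace. The proof is in Appendix A.5.

**Corollary 4.** *We have*
$$I(G)=\pi_1D(G\|a)+\pi_2D(G\|b)<I(L),\qquad I(L)/8\le I(M)<I(L).$$
*For every $\epsilon\in(0,1)$ there is a planted partition with $r=2$ such that $I(L)>1/\epsilon$ and $I(G)<\epsilon$. In this model, w.h.p., a fine grid contains a multiplier giving exact recovery, but MATR with $\hat S=A$ misclassifies at least $n^{1-\epsilon}$ nodes.*

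**Remark 5.**

1. A clustering with $N=o(n)$ errors has $\|\hat X-X_0\|_F^2\ge N/(2n)$, as one sees from the rows of the misclassified nodes. So the $o_P(1)$ in Corollary 2 of Fan et al. cannot be replaced by $n^{-c}$ for any universal $c>0$, even when one candidate is exact.

2. For a numerical instance, take $\pi=(0.05,0.95)$, $a=4$ and $b=0.01$. Then $I(L)\ge\pi_2D(L\|b)>2$ and $I(G)<0.55$. The signal is twice what exact recovery requires, yet MATR makes more than $n^{0.45}$ errors.

3. One more solve repairs the loss, following the plug-in idea of Hajek et al. and Newman. Any $t\in K$ gives $o(n)$ errors. By the spectral bound in (1) below, the within and between densities of that clustering are $(a+o(1))\rho$ and $(b+o(1))\rho$. Solve the SDP again at their logarithmic mean. Since Theorem 2 is uniform in $t$, this gives at most $n^{1-I(L)+o_P(1)}$ errors.

## 4 Hyperparameter tuning with other matrices and relaxations

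### 4.1 Polynomial similarity matrices

The two matrices above miss $L$ from opposite sides, so one might hope that a fixed combination of powers finds it. Let $f(u)=\sum_{j\ge1}f_ju^j$ be a polynomial and let $\hat d$ be the observed average degree. Take $\hat S=f(A/\hat d)$, with or without its diagonal. Up to scaling, its population version has the symmetric block matrix $QB$, where
$$Q=\sum_jf_j\,(\pi^TB\pi)^{-j}(B\Pi)^{j-1}.$$
The theory of Fan et al. asks that this matrix be weakly assortative, meaning $(QB)_{kk}>(QB)_{kl}$ for $k\neq l$.

**Theorem 6.** *Fix $f$ and $\pi$, and consider the centered SDP in the planted partition. For all but countably many ratios $a/b$ at which $QB$ is weakly assortative, there is $\beta=\beta(f,\pi,a/b)\in(0,1)$ with the following property. If $\beta I(L)<1$ and the candidates include a fine grid, then MATR misclassifies at least $n^{1-\beta I(L)-o_P(1)}$ nodes.*

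In particular, exact recovery fails throughout the range $1<I(L)<1/\beta$, where the SDP at $t=L$ succeeds.

### 4.2 The original relaxation

The last result concerns the procedure of Fan et al. without any modification.

**Theorem 7.** *Use SDP-1 with spectral rounding and $\hat S=A$. Let*
$$\pi=(0.1,\,0.9),\qquad B=\begin{pmatrix}20&0.03\\0.03&7\end{pmatrix}.$$
*W.h.p. the multiplier $3\rho$ gives exact recovery, but MATR misclassifies at least $n^{0.32}$ nodes for every candidate set containing $6\rho$.*

With candidates $\{3\rho,6\rho\}$, this model satisfies all hypotheses of their Corollary 2, and it is strongly assortative. Hence the conclusion of that corollary cannot be upgraded to strong consistency.

## 5 Discussion

The trace criterion separates good clusterings from bad ones. Among very good clusterings, however, the comparison is decided by rare nodes, and on those nodes the trace and the likelihood disagree. This disagreement determines the selected multiplier and the error exponent.

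The matching upper and lower bounds concern the centered SDP, the planted partition, and candidates in $K$. For SDP-1 we have a counterexample but no general formula. We do not treat the boundary case $I(\mu)=1$, growing $r$, or degrees of order $o(\log n)$. It would also be interesting to know whether bandwidth selection by MATR has a similar bias.

# Appendix

## A Proofs of results in Section 3

Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters and tolerances, and never on $n$, $t$ or the node.

### A.1 Preliminary lemmas

Let $P=\rho Z_0BZ_0^T$ and $W=A-P$. A bar over a matrix denotes division by $\log n$. For $\eta>0$, let
$$\mathcal B_\eta=\{i:\max_l|x_{il}-B_{z_il}|>\eta\}.$$
For each fixed $\eta$, w.h.p.,
$$\max_i\deg(i)\le C\log n,\qquad|\mathcal B_\eta|\le n^{1-c},\qquad\|W\|\le C\sqrt{\log n}.\tag{1}$$
The first two bounds follow from the Chernoff and Markov inequalities. The third follows from Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $d/n$, and $d\ge c\log n$, then $\|A-\mathbb EA\|\le C\sqrt d$ w.h.p.

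On the event (1), all profiles are bounded, and $\bar A$ and $\bar W$ have bounded absolute row sums. The entries of $\bar P$ are $O(1/n)$. The identity $\bar A^j-\bar W^j=\sum_{h<j}\bar A^h\bar P\bar W^{j-1-h}$ therefore gives
$$\max_{u,v}|(\bar A^j-\bar W^j)_{uv}|\le C^j/n\qquad\text{for all }j\ge0.\tag{2}$$

**Lemma 8.** *Fix $\Omega\subset[0,\infty)^r$, $k\in[r]$ and $\epsilon>0$, and put $R=\inf_\Omega R_k$. If $\Omega$ is closed, w.h.p. at most $n^{1-R+\epsilon}$ nodes of $C_k$ have their profile in $\Omega$. If $\Omega$ is relatively open and $R<1$, w.h.p. at least $n^{1-R-\epsilon}$ do.*

*Proof.* For $i\in C_k$,
$$\frac1{\log n}\log\mathbb E\exp\Big(\sum_l\theta_le(i,C_l)\Big)\to\sum_l\pi_lB_{kl}(e^{\theta_l}-1).$$
The limit is finite and smooth. By the Gärtner–Ellis theorem, $x_i$ satisfies a large deviation principle with speed $\log n$ and rate $R_k$. Markov's inequality gives the first claim.

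For the second, take a small $\delta>0$ and a point $x\in\Omega$ with $R_k(x)<R+\delta$. Fix $S\subset C_k$ of size $\lceil n^{1-\delta}\rceil$. Compute the profiles of nodes in $S$ while ignoring edges inside $S$. These truncated profiles are independent and satisfy the same large deviation principle. Hence w.h.p. at least $n^{1-R-3\delta}$ of them lie in any fixed small ball around $x$. W.h.p. every node has $O(1)$ neighbors in $S$, so restoring the ignored edges changes each profile by $o(1)$. ∎

The next lemma shows that the influence of atypical nodes does not accumulate anywhere in the graph.

**Lemma 9.** *Fix $\eta,\gamma,\kappa>0$. W.h.p., every $\omega\in[0,2]^n$ satisfying*
$$\|\omega\|_1\le n^{1-\gamma},\qquad\omega_j\le\kappa(\bar A\omega)_j+n^{-\gamma}\quad\text{for all }j\notin\mathcal B_\eta$$
*has $\|A\omega\|_\infty\le C$. In particular, every node has at most $C$ neighbors in $\mathcal B_\eta$.*

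*Proof.* Put $J=\lceil3\log n/\log\log n\rceil$. On (1) we have $C^J=n^{o(1)}$ and $\|\kappa\bar W\|^J\le n^{-3/2+o(1)}$.

Fix a node $i$ and let $\alpha=Ae_i$. Obtain $A'$ and $\omega'$ by setting to zero row and column $i$ of $A$ and entry $i$ of $\omega$. Let $\mathcal B'$ consist of the nodes $j\ne i$ whose profile in $A'$ differs from row $z_j$ of $B$ by more than $\eta/2$ in some coordinate. For large $n$,
$$\mathcal B_\eta\setminus\{i\}\subset\mathcal B'\subset\mathcal B_{\eta/4}.$$
Thus, entrywise,
$$\omega'\le2\cdot\mathbf 1_{\mathcal B'}+\frac{2\kappa}{\log n}\alpha+n^{-\gamma}\mathbf 1+\kappa\bar A'\omega'.$$
Iterate this $J$ times, using $0\le A'\le A$ and $\omega'\le2$. We get $\omega'\le\min(\xi,2)+\zeta$, where
$$\xi=2\sum_{j<J}(\kappa\bar A')^j\mathbf 1_{\mathcal B'},\qquad\zeta=\sum_{j<J}(\kappa\bar A)^j\Big(\frac{2\kappa}{\log n}\alpha+n^{-\gamma}\mathbf 1\Big)+(\kappa\bar A)^J\omega .$$

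Since $\|\alpha\|_2^2=\|\alpha\|_1\le C\log n$, the bounds (1) and (2) give
$$\alpha^T\zeta\le\frac{2\kappa\|\alpha\|_2^2}{\log n}\sum_{j<J}\|\kappa\bar W\|^j+2\sqrt n\,\|\alpha\|_2\|\kappa\bar W\|^J+n^{-1+o(1)}+n^{-\gamma+o(1)}\le C .$$

On (1), applied with $\eta/4$, we also have $\|\xi\|_1\le n^{o(1)}|\mathcal B_{\eta/4}|\le n^{1-c}$. The vector $\xi$ depends only on $A'$, so it is independent of $\alpha$. Condition on any $A'$ for which $\|\xi\|_1\le n^{1-c}$. Then $\alpha^T\min(\xi,2)/2$ is a sum of independent $[0,1]$ variables, with total mean $m\le n^{-c+o(1)}$. By the Chernoff bound it exceeds $h=3/c$ with probability at most $(em/h)^h\le n^{-2}$.

This exceptional event does not involve $\omega$. A union bound over $i$ therefore proves $(A\omega)_i=\alpha^T\omega'\le C$ for all $i$ and all admissible $\omega$. For the last statement, take $\omega=\mathbf 1_{\mathcal B_\eta}$. ∎

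### A.2 Proof of Theorem 1

We work on the events of (1) and Lemma 9. The argument is then deterministic and uniform in $t$.

Write $\tilde X_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$, and let $u_k$ be the average of the $v_i$ over $C_k$. Define
$$\omega_i=\|v_i-u_{z_i}\|,\qquad y_{il}=\langle v_i,u_l\rangle\in[0,1],\qquad h_{il}=y_{il}-1\{l=z_i\},\qquad|h_i|=\sum_l|h_{il}| .$$
Then $h_{il}\le0$ for $l=z_i$, and $h_{il}\ge0$ otherwise. Expanding the squares gives
$$\omega_i^2\le2|h_i|,\qquad\sum_i\omega_i^2=\sum_i(1-y_{iz_i})\le\sum_i|h_i| .$$

Put
$$s_{il}=\frac{e(i,C_l)-\lambda m_l}{\log n}=s_l(x_i,t)+O(1/n).$$
By the spectral bound, the average of $s_{il}$ over $i\in C_k$ is $\sigma_{kl}=\pi_l(B_{kl}-t)+o(1)$. By the choice of $K$, we can fix $\eta$ with the following property. For $i\notin\mathcal B_\eta$, both $s_{il}$ and $2s_{il}-\sigma_{z_il}$ are at least $c$ when $l=z_i$, and at most $-c$ otherwise.

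**Step 1: a global bound.** The matrix $Z_0Z_0^T$ is feasible. Write $\Delta=\tilde X-Z_0Z_0^T$ as
$$\Delta=\Delta X_0+X_0\Delta-X_0\Delta X_0+(I_n-X_0)\tilde X(I_n-X_0).$$
The last term is positive semidefinite with trace $\sum_i\omega_i^2$, and it is orthogonal to every blockwise constant matrix. By optimality,
$$0\le\frac{\langle A-\lambda E_n,\Delta\rangle}{\log n}\le\sum_{i,l}(2s_{il}-\sigma_{z_il})h_{il}+\|\bar W\|\sum_i\omega_i^2\le-(c-o(1))\sum_i|h_i|+C|\mathcal B_\eta| .$$
Consequently, for some $c\in(0,1)$,
$$\sum_i\omega_i^2\le\sum_i|h_i|\le n^{1-c},\qquad\langle u_k,u_l\rangle=1\{k=l\}+O(n^{-c}).\tag{3}$$

**Step 2: an inequality at each node.** Replacing $v_i$ by a copy of $v_j$ preserves feasibility. Indeed, it replaces $\tilde X$ by $V\tilde XV^T$, where each row of $V$ is a standard basis vector, and $VE_nV^T=E_n$. Hence $\langle g_i,v_i-v_j\rangle\ge0$ for all $j$, where
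$$g_i=\sum_{m\ne i}(A_{im}-\lambda)v_m=\log n\sum_ks_{ik}u_k+\sum_mA_{im}(v_m-u_{z_m})+\lambda v_i .$$
Average over $j\in C_l$ and use (3). For every $i$ and $l$,
$$\sum_ks_{ik}y_{ik}-s_{il}\ge-(\bar A\omega)_i\,\|v_i-u_l\|-Cn^{-c}.\tag{4}$$

For $i\notin\mathcal B_\eta$ and $l=z_i$, the left side is at most $-c|h_i|\le-c\omega_i^2/2$. Solving this quadratic inequality gives
$$\omega_i\le C(\bar A\omega)_i+Cn^{-c/2}.$$
Also $\|\omega\|_1\le n^{1-c/2}$ by (3). Lemma 9 applies and yields $\|\bar A\omega\|_\infty=o(1)$. Returning to (4), we obtain, now for *every* node,
$$\sum_ks_{ik}y_{ik}\ge\max_ls_{il}-o(1).\tag{5}$$

**Step 3: rounding.** Since $\|\Delta\|_F^2\le\sum_{i,j}|\Delta_{ij}|\le n\sum_i|h_i|=o(n^2)$, the top $r$ eigenvalues of $\tilde X$ are at least $\pi_1n/2$. Let $\Lambda$ be their diagonal matrix, and let $U$ hold the eigenvectors. The rescaled point of node $i$ is
$$\phi_i=\sqrt n\,U^Te_i=\sqrt n\,\Lambda^{-1}U^T\tilde Xe_i .$$
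We have $\|\tilde Xe_i-Z_0y_i\|_2\le\|\omega\|_2=o(\sqrt n)$. Therefore $\phi_i=\Phi y_i+o(1)$ uniformly in $i$, where $\Phi=\sqrt n\Lambda^{-1}U^TZ_0$ is a bounded $r\times r$ matrix. From $U^TU=I_r$ and (3) we get $\Phi\Pi\Phi^T=I_r+o(1)$, and so $\Phi^T\Phi=\Pi^{-1}+o(1)$.

The centers $\Phi e_1,\dots,\Phi e_r$ have $k$-means cost $o(n)$, so the returned solution does too. These $r$ points are separated by a constant, and each has order $n$ data points within distance $o(1)$. Hence, after relabeling, the returned centers are $\Phi e_l+o(1)$. Expanding $\|\Phi(y_i-e_l)\|^2$ shows that the label of $i$ maximizes
$$(2y_{il}-1)/\pi_l\quad\text{over }l,\text{ up to }o(1).\tag{6}$$

**Step 4: part (a).** Let $w=\sum_k\mathbf 1_{C_k}/m_k$. By (3),
$$w^T(\tilde X-E_n/r)w=\Big\|\sum_ku_k\Big\|^2-r=o(1).$$
The matrix $\tilde X-E_n/r$ is positive semidefinite with bounded diagonal. By Cauchy–Schwarz,
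$$\sum_ky_{ik}-1=e_i^T(\tilde X-E_n/r)w=o(1).$$
Together with (5), this forces $y_{ik}=o(1)$ for $k\notin H$. Since $|H|\le2$, some $l\in H$ has $y_{il}\ge1/2-o(1)$. The quantity (6) is at least $-o(1)$ for this $l$, and at most $-1+o(1)$ outside $H$.

**Step 5: part (b).** For SDP-1 we may also replace $v_i$ by a unit vector orthogonal to all the $v_j$. Thus $\langle g_i,v_i\rangle\ge0$, and (5) improves to
$$s_{i1}y_{i1}+s_{i2}y_{i2}\ge\max(s_{i1},s_{i2},0)-o(1).$$
If $x_{i1}\le t-\epsilon$, this forces $y_{i1}=o(1)$. Since $(2y_{i2}-1)/\pi_2\ge-1/\pi_2>-1/\pi_1$, rule (6) gives label 2. If $x_{i1}\ge t+\epsilon$ and $x_{i2}\le t-\epsilon$, it forces $y_i=e_1+o(1)$, which gives label 1. ∎

### A.3 Proof of Theorem 2

**The shape of $I$.** The function $R_k$ is continuous and strictly convex, with compact sublevel sets. By Lagrange duality, the unique minimizer $x^{kl}(t)$ defining $I_{kl}(t)$ has coordinates
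$$x_k=ae^{-\theta},\qquad x_l=be^{\theta},\qquad x_j=b\quad(j\ne k,l).$$
Here $\theta\in(0,\log(a/b))$ is the root of the increasing function
$$\psi(\theta)=\pi_l(be^\theta-t)-\pi_k(ae^{-\theta}-t).$$
Equivalently, $(x_k,x_l)$ is the positive solution of
$$x_kx_l=ab,\qquad\pi_k(x_k-t)=\pi_l(x_l-t).\tag{7}$$
In particular $x^{kl}(t)=x^{lk}(t)$. The dual formula is
$$I_{kl}(t)=\max_\theta\Big\{\pi_k\big[a(1-e^{-\theta})-t\theta\big]+\pi_l\big[t\theta-b(e^\theta-1)\big]\Big\}.\tag{8}$$
Thus $I_{kl}$ is positive and smooth, and $I_{kl}'(t)=(\pi_l-\pi_k)\theta$ has the sign of $\pi_l-\pi_k$.

Since $D(x\|b)-D(x\|a)=(x-L)\log(a/b)$, equation (7) gives
$$I_{lk}(t)-I_{kl}(t)=(\pi_l-\pi_k)(L-t)\log(a/b).\tag{9}$$

At $t=L$, the substitution $\theta=s\log(a/b)$ turns (8) into the Chernoff–Hellinger divergence. Both brackets are then strictly concave and vanish at $\theta=0$ and $\theta=\log(a/b)$, so they are positive in between. Hence $I_{kl}(L)$ is symmetric and strictly increasing in $\pi_k$ and $\pi_l$.

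Call $(k,l)$ *active* at $t$ if $I_{kl}(t)=I(t)$. The pairs active at $L$ are those with $\{\pi_k,\pi_l\}=\{\pi_1,\pi_2\}$. A pair with $\pi_k=\pi_l$ is never active, because
$$I_{kl}(t)=I_{kl}(L)>I_{12}(L)\ge\min\{I_{12}(t),I_{21}(t)\}.$$
By (9), every pair active at $t\ne L$ therefore satisfies
$$\operatorname{sign}(\pi_l-\pi_k)=\operatorname{sign}(L-t).\tag{10}$$
So $I$ is a minimum of strictly increasing functions on $(b,L]$, and of strictly decreasing functions on $[L,a)$.

We also need the following fact. If $(k,l)$ is active, then
$$s_j<s_k=s_l\quad\text{at }x^{kl}(t),\text{ for all }j\ne k,l.\tag{11}$$
Otherwise $x^{kl}(t)$ would be feasible for $I_{kj}(t)$. It differs from the unique minimizer $x^{kj}(t)$, so we would have $I_{kj}(t)<I_{kl}(t)$.

**Counting errors.** Fix $t_0\in K$ and $\eta>0$, and consider $t\in K$ with $|t-t_0|\le\eta/2$. Differences of scores at $t$ and at $t_0$ agree to within $\eta/2$. By Theorem 1(a), every misclassified node of $C_k$ has its profile in one of the closed sets
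$$\Omega_{kl}^\eta=\{x:s_l(x,t_0)\ge s_k(x,t_0)-\eta\},\qquad l\ne k.$$
Conversely, a node of $C_k$ is misclassified if, for some $l\ne k$, its profile lies in the open set
$$O_l^\eta=\{x:s_l(x,t_0)>\max_{j\ne l}s_j(x,t_0)+\eta\}.$$

As $\eta\to0$, the infimum of $R_k$ on $\Omega_{kl}^\eta$ tends to $I_{kl}(t_0)$, by compactness of sublevel sets. For an active pair, its infimum on $O_l^\eta$ tends to $I(t_0)$. To see this, increase coordinate $l$ of $x^{kl}(t_0)$ slightly and use (11).

Lemma 8 now gives both bounds of the theorem on a neighborhood of $t_0$. Finitely many such neighborhoods cover $K$. ∎

The same argument locates the errors.

**Lemma 10.** *Fix $t_0\in K$ and $\epsilon>0$. Call an error regular if, for some pair $(k,l)$ active at $t_0$, the node belongs to $C_k$, receives label $l$, and has profile within $\epsilon$ of $x^{kl}(t_0)$. There is a neighborhood of $t_0$ in $K$ on which, w.h.p. and uniformly in $t$, at most $o(1)N(t)$ errors are not regular.*

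*Proof.* We may assume $\epsilon$ is small. By (11) and Theorem 1(a) with $H=\{k,l\}$, a misclassified node of $C_k$ near an active $x^{kl}(t_0)$ receives label $l$, provided $t$ is close to $t_0$.

For each active pair, remove from $\Omega_{kl}^\eta$ the open $\epsilon$-ball around $x^{kl}(t_0)$. Leave the other sets $\Omega_{kl}^\eta$ unchanged. Every irregular error in $C_k$ has its profile in one of the resulting closed sets with first index $k$. By uniqueness of the minimizers, there is $c>0$ such that $R_k\ge I(t_0)+3c$ on these sets for all small $\eta$.

By Lemma 8, there are at most $n^{1-I(t_0)-2c}$ irregular errors. If this exponent is negative, there are none. Otherwise Theorem 2 gives $N(t)\ge n^{1-I(t_0)-c}$ near $t_0$. ∎

### A.4 The effect of errors on the trace

Multiplying $\hat S$ by a positive number does not affect MATR. So all our similarity matrices can be written as $\hat S=\sum_j\hat c_j\bar A^j$, possibly with the diagonal removed. The sum is finite, runs over $j\ge1$, and has $\hat c_j\to c_j$ in probability. Put $Q=\sum_jc_j(B\Pi)^{j-1}$, which agrees with Section 4.1, and define
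$$\Gamma_{kl}(x)=2(Qx)_l-2(Qx)_k-(QB)_{ll}+(QB)_{kk}.$$
The next lemma holds for general $B$.

**Lemma 11.** *W.h.p., uniformly over all labelings $\hat z$ that differ from $z$ on a set $F$ with $|F|\le n/\log n$,*
$$n\langle\hat S,\hat X-X_0\rangle=\sum_{i\in F}\Gamma_{z_i\hat z_i}(x_i)+o(|F|).$$
*In particular, the left side is at most $C|F|$.*

*Proof.* The entries of $\bar AZ_0-Z_0B\Pi$ are at most $\eta+o(1)$ in absolute value in rows outside $\mathcal B_\eta$, and they are bounded in the other rows. By Lemma 9, multiplying by $\bar A$ on the left gives entries of size at most $C\eta+o(1)$, with $C$ independent of $\eta$. As $\eta$ is arbitrary, $\bar A^2Z_0=\bar AZ_0B\Pi+o(1)$ entrywise.

Since $\bar A$ has bounded row sums, induction gives $\bar A^jZ_0=\bar AZ_0(B\Pi)^{j-1}+o(1)$ for each fixed $j$. The matrix $\Pi Q$ is symmetric, so uniformly in $i$,
$$(\hat S\mathbf 1_{C_k})_i=\pi_k(Qx_i)_k+o(1),\qquad\tau_k:=\frac{\mathbf 1_{C_k}^T\hat S\mathbf 1_{C_k}}{m_k}=\pi_k(QB)_{kk}+o(1).$$

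Let $d_k=\mathbf 1_{\hat C_k}-\mathbf 1_{C_k}$, which is supported on $F$. By (1) and (2),
$$|d_k^T\bar A^jd_k|\le\|\bar W\|^j|F|+C^j|F|^2/n=o(|F|).$$
The same bounds show that the diagonal entries of $\bar A^j$ are $o(1)$. Removing them therefore affects none of these estimates.

Finally, we have the exact identity
$$\langle\hat S,\hat X-X_0\rangle=\sum_k\frac{2d_k^T\hat S\mathbf 1_{C_k}-\tau_k\mathbf 1^Td_k+d_k^T\hat Sd_k}{m_k+\mathbf 1^Td_k}.$$
The denominators are $(\pi_k+o(1))n$. Substituting the estimates proves the lemma. ∎

Write $T(t)=n\langle\hat S,\hat X_t-X_0\rangle$, so that MATR maximizes $T$. We return to the centered SDP in the planted partition.

**Lemma 12.** *Let $t_0\in K$. Suppose $\Gamma_{kl}(x^{kl}(t_0))$ has the same sign $\sigma\in\{-1,1\}$ for all pairs active at $t_0$.*

*(i) W.h.p., $\sigma T(t)\ge cN(t)$ throughout a fixed neighborhood of $t_0$ in $K$.*

*(ii) If $\sigma=1$, $I(t_0)<1$, and the candidates include a fine grid, then MATR makes at least $n^{1-I(t_0)-o_P(1)}$ errors.*

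*Proof.* Theorem 2 gives $N(t)\le n/\log n$, so Lemma 11 applies. Take $\epsilon$ small in Lemma 10. Each regular error then contributes at least $2c$ to $\sigma T(t)$. The remaining terms total $o(1)N(t)$. This proves (i).

For (ii), a grid point tending to $t_0$ has $T\ge n^{1-I(t_0)-o_P(1)}$. The selected clustering has at least this trace gain. Either it has more than $n/\log n$ errors, or Lemma 11 bounds its gain by $C$ times its number of errors. ∎

### A.5 Proof of Theorem 3

For $\hat S=\bar A$, we have $\Gamma_{kl}(x)=2(x_l-x_k)$. At $x^{kl}(t)$ this has the sign of $\theta-\theta_0$, where $\theta_0=\frac12\log(a/b)$. Since $\psi$ is increasing and $\psi(\theta_0)=(\pi_l-\pi_k)(G-t)$, that is the sign of $(\pi_l-\pi_k)(t-G)$.

For $\hat S=\bar A^2-\mathrm{diag}(\bar A^2)$, we have $Q=B\Pi$ and
$$\Gamma_{kl}(x)=2(a-b)\big[\pi_l(x_l-M)-\pi_k(x_k-M)\big].$$
By (7), its value at $x^{kl}(t)$ is $2(a-b)(\pi_l-\pi_k)(t-M)$.

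In both cases, (10) shows that every pair active at $t\ne L$ satisfies
$$\operatorname{sign}\Gamma_{kl}(x^{kl}(t))=\operatorname{sign}\big((L-t)(t-\mu)\big).$$
Let $K_\mu$ be the closed interval with endpoints $\mu$ and $L$. The sign is positive in its interior and negative outside it. By Lemma 12(i) and compactness, for any fixed compact $K'\subset K\setminus K_\mu$, w.h.p.
$$T(t)\le-cN(t)\qquad\text{for all }t\in K'.\tag{12}$$

**Part (i).** If $I(\mu)>1$, then $I>1$ on $K_\mu$. By Theorem 2, w.h.p. $N=0$ on a fixed neighborhood of $K_\mu$. Some candidate therefore has $T=0$. By (12), every candidate with an error has $T<0$.

**Part (ii).** Let $t_\delta$ be the point of $K_\mu$ at distance $\delta$ from $\mu$. Fix $\delta>0$ so small that $3\delta<|L-\mu|$ and $I(t_{3\delta})<1$. By Lemma 12(i) and Theorem 2, a grid point tending to $t_\delta$ has
$$T\ge n^{1-I(t_\delta)-o_P(1)}.$$

Now consider $t\in K$ with $|t-\mu|\ge3\delta$. If $I(t)\ge I(t_{2\delta})$, then
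$$T(t)\le CN(t)\le n^{1-I(t_{2\delta})+o_P(1)},$$
which is smaller because $I(t_{2\delta})>I(t_\delta)$. Those $t$ with $I(t)\le I(t_{2\delta})$ form a compact set disjoint from $K_\mu$, and there $T\le0$ by (12).

Hence $|\hat t-\mu|<3\delta$ w.h.p., so $\hat t\to\mu$ in probability. The number of errors follows from the uniformity in Theorem 2. For an enlarged candidate set, apply Lemma 12(ii) at $t_\delta$ and let $\delta\to0$. ∎

### A.6 Proof of Corollary 4

The strict inequalities follow from Theorem 2. At $t=G$, the solution of (7) is $x_k=x_l=G$. So $I_{kl}(G)=\pi_kD(G\|a)+\pi_lD(G\|b)$, and by (10) the minimum is attained at $(1,2)$.

A pair active at $M$ has $\pi_k>\pi_l$, and hence $\pi_k\ge\pi_2$. Take $\theta=\log(a/M)$ in (8). The first bracket equals $D(M\|a)$. The second is nonnegative, since it increases from zero on $[0,\log(M/b)]$ and $M^2\ge ab$. Thus
$$I(M)\ge\pi_2D(M\|a)\ge\pi_2\frac{(a-b)^2}{8a}\ge\frac{\pi_2}8(\sqrt a-\sqrt b)^2 .$$
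Raising $\pi_1$ to $\pi_2$ in formula (8) for $I_{12}(L)$ gives $I(L)\le\pi_2(\sqrt a-\sqrt b)^2$. Hence $I(M)\ge I(L)/8$.

At $t=L$, the choice $\theta=\log(L/b)$ in (8) gives $I(L)\ge\pi_2D(L\|b)$. Now take $r=2$, $a=1$, $b=\delta^2$ and $\pi_1=\delta$, and let $\delta\to0$. Then
$$\pi_2D(L\|b)\to1,\qquad I(G)\le\delta+\delta\log(1/\delta)\to0 .$$
So $I(L)/I(G)$ is unbounded. Multiplying $a$ and $b$ by a common factor multiplies both exponents by that factor. We can therefore arrange $I(L)>1/\epsilon$ and $I(G)<\epsilon$. Theorems 2 and 3 complete the proof. ∎

## B Proofs of results in Section 4

### B.1 Proof of Theorem 6

Since $\hat d/\log n\to\pi^TB\pi$ in probability, Appendix A.4 applies. Put $\gamma(t)=\Gamma_{12}(x^{12}(t))$. This number is unchanged when $a$, $b$ and $t$ are multiplied by a common factor.

Suppose first that $\gamma(L)\ne0$. Just below $L$, the active pairs are $(1,l)$ with $\pi_l=\pi_2$. By symmetry, each has $\Gamma_{1l}(x^{1l}(t))=\gamma(t)$. Just above $L$, the active pairs are the reversed ones, and the corresponding value is $-\gamma(t)$.

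On one of the two sides we can therefore choose $t_0\in[G,M]\setminus\{L\}$ at which Lemma 12 applies with $\sigma=1$. The ratio $t_0/L$ can be chosen to depend only on $f$, $\pi$ and $a/b$. The theorem follows with $\beta=I(t_0)/I(L)<1$.

It remains to show that $\gamma(L)$ vanishes for only countably many ratios. Normalize $a=1$, so that $b\in(0,1)$. Let $w=Q^T(e_2-e_1)$, whose entries are rational functions of $b$. Since $QB$ is symmetric,
$$\Gamma_{12}(x)=2w^T\big(x-\tfrac12B(e_1+e_2)\big).$$
Writing $x_1,x_2$ for the first two coordinates of $x^{12}(L)$, we get
$$\gamma(L)=2w_1(x_1-M)+2w_2(x_2-M).$$
By (7), this is a real analytic function of $b\in(0,1)$. Its zeros are therefore countable unless it vanishes identically.

We may assume that $QB$ is weakly assortative for some $b$. At that value,
$$(a-b)(w_2-w_1)=(QB)_{11}+(QB)_{22}-2(QB)_{12}>0,$$
so $w_1$ and $w_2$ are not both identically zero.

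As $b\to0$, we have $L\sim1/\log(1/b)$. Equation (7) gives $x_2\ge(1-\pi_1/\pi_2)L$. Hence $x_1=O(b/L)$ and $x_2\sim(1-\pi_1/\pi_2)L$. In particular $x_1\ne M$ for small $b$.

If $\gamma(L)$ vanished identically, then $w_2\not\equiv0$, and
$$1+\frac{w_1}{w_2}=\frac{x_2-x_1}{M-x_1}\sim\frac{2(1-\pi_1/\pi_2)}{\log(1/b)} .$$
This is impossible, since a nonzero rational function is asymptotic to a constant times an integer power of $b$. ∎

### B.2 Proof of Theorem 7

Take $K=[3,6]$. Direct computation gives
$$D(3\|20)>11.3,\qquad D(3\|0.03)>10.8,\qquad D(6\|20)<6.78 .$$
Both proportions are at least $0.1$. By Lemma 8 and the first two inequalities, there is $\epsilon>0$ such that w.h.p.
$$x_{i1}\ge3+\epsilon\ \text{ and }\ x_{i2}\le3-\epsilon\quad\text{for all }i\in C_1,\qquad x_{i1}\le3-\epsilon\quad\text{for all }i\in C_2.$$
Theorem 1(b) then gives exact recovery at $t=3$.

At $t=6$, Theorem 1(b) labels all of $C_2$ correctly. In $C_1$, every misclassified node has $x_{i1}\le6.1$. For any fixed $\delta>0$, every node of $C_1$ with $x_{i1}<6-\delta$ is misclassified. Taking $\delta$ small, Lemma 8 and the third inequality give, w.h.p.,
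$$n^{0.321}\le N(6)\le n^{1-c}.$$

Each misclassified node has
$$\Gamma_{12}(x_i)=2(x_{i2}-x_{i1})+20-7\ge0.8 .$$
By Lemma 11, $T(6)\ge0.7\,n^{0.321}$. The clustering selected by MATR has at least this trace gain. By Lemma 11 again, it has at least $\min\{n/\log n,\ cn^{0.321}\}\ge n^{0.32}$ errors for large $n$. ∎
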